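# A Uniqueness Theorem for Stable Result Diversification with Additive Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diversification objective is stable if its best short result set is contained in its best longer one. Gollapudi and Sharma made stability one of the axioms of their impossibility result and asked what happens when it is weakened. We answer this question for objectives that add total relevance to a diversity score, where the score is a nonzero, symmetric, monotone and scale-invariant function of the distances inside the selected set.

Suppose that, for a single pair of sizes $2\le k<m$ and for arbitrary positive distances, the optimal $k$-set always lies in the optimal $m$-set. We prove that $m-k$ is even and that the score at size $k$ is proportional to the weight of a maximum matching with a fixed number of edges. Consequently, stability from one result page to the next is possible exactly when the page size is even, and only for matching objectives. In the same class, the consistency axiom singles out max-sum diversification.

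If stability is required only on metrics, the parity condition persists. The matching formula then holds on all metrics when the page size is two or the score is shift invariant, and on nearly equilateral sets in general.

**Keywords:** Diversification, Axiomatic framework, Stability, Facility dispersion, Matching

## 1. INTRODUCTION

A search engine rarely knows how many results a user will read. If it selects results by maximizing a combination of relevance and diversity, its best ten documents need not be among its best twenty. A user who asks for a second page has then already been shown documents that the objective rejects. Ranking by relevance alone never has this problem.

Gollapudi and Sharma [10] call the absence of this problem *stability*. They state an impossibility theorem for eight axioms that include it, and propose that a designer choose an objective by choosing axioms. Their max-sum and max-min objectives are both unstable. Their stable objective scores each document separately, so it does not measure how the selected documents differ from one another. They list the weakening of stability as an open direction.

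Choosing an objective by its axioms calls for a theorem that says which objectives a set of axioms leaves available. We prove such a theorem. Under mild conditions, any requirement that one optimal set be contained in a larger one forces the diversity of the smaller set to be measured by a maximum weight matching. Whether the requirement can be met at all depends only on the parity of the difference between the two sizes.

### 1.1 Contributions of this study

We study objectives of the form "total relevance plus a diversity score". The score may be any nonzero, symmetric, monotone and scale-invariant function of the distances within the set, and may be chosen separately for each size. We do not assume that it is smooth, convex or built from sums over pairs. We call these objectives *admissible*. As in [10], distances need not form a metric unless we say so.

Our main result, Theorem 1, says that nesting between two sizes $2\le k<m$ forces $m-k$ to be even and the score at size $k$ to be a matching score. Theorem 2 then lists all admissible objectives that are stable from page to page. There are none for odd page sizes, such as 5 or 25. For an even page size, such as 10, we may also ask that every selected document can affect the score. Exactly one objective then remains, up to its trade-off parameter:

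$$f(S)=\sum_{u\in S}w(u)+\lambda\cdot(\text{maximum weight of a perfect matching of }S).$$

This objective can be optimized exactly in polynomial time, at all even sizes at once, by a single ranking.

Theorem 3 shows that the consistency axiom of [10] characterizes max-sum diversification among admissible objectives, and that it conflicts with nesting between any two sizes at which it is imposed. Consistency and stability therefore each select an objective, and they select different ones. Theorem 4 gives the results for metrics. There we obtain the parity condition in general, but the full formula only for page size two or for shift-invariant scores.

### 1.2 Related Work

The closest work is [10], whose framework we adopt; our proofs do not use its impossibility theorem. A recent survey is [9]. Axioms for diversity measures at a fixed set size are studied by Mironov and Prokhorenkova [15] and by Ban et al. [2]. In clustering, Kleinberg's impossibility theorem [12] was followed by the uniqueness theorem of Zadeh and Ben-David for single linkage [19]. Altman and Tennenholtz characterized PageRank [1]. Our results play a similar role for diversification.

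Chandra and Halldórsson [5] study the standard dispersion scores, and Borodin et al. [4] study sums of relevance and dispersion. Matchings have been used as approximation tools, by Hassin, Rubinstein and Tamir [11] for max-sum dispersion and by Wang, Tu and Gionis [18] for sequential diversification. Incremental optimization [3, 13] fixes an objective and asks how well nested sets approximate it. We ask which objectives lose nothing.

That optimal matchings of successive sizes cover nested vertex sets is classical [8, 14]. Set functions with greedy optimality properties under all linear perturbations are the subject of the theories of well-layered maps [6] and valuated delta-matroids [7, 16, 17]. Those theories give exchange conditions on one set function, and the conditions have many solutions besides matchings. Our contribution is the converse for scores computed from pairwise distances. We borrow three ideas: Lemma 1 is an exchange relation of the kind found in [6, 7, 17], Lemma 5 adapts the local-to-global exchange argument of Murota [16], and Lemma 6 uses Edmonds' blossoms [8]. All three lemmas are proved in full.

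## 2. AXIOMATIC FRAMEWORK

An instance consists of a finite set $U$ of documents, positive relevances $w(u)$, and symmetric distances $d(u,v)>0$ for $u\ne v$. An objective $f$ assigns a value to each subset of each instance. An *optimal $k$-set* maximizes $f$ among the sets of size $k$. We write $S+y$ and $S-y$ for adding and removing a document.

### 2.1 Axioms of diversification

An objective is *admissible* if it satisfies the following at every size $k\ge2$.

1. **Additive relevance**: $f(S)=\sum_{u\in S}w(u)+g_k(S)$ for $|S|=k$, where the *score* $g_k$ does not depend on $w$.

2. **Locality and neutrality**: $g_k(S)$ depends only on the distances within $S$, and not on the names of the documents.

3. **Scale invariance**: Multiplying all distances by $\alpha>0$ multiplies $g_k$ by $\alpha$.

4. **Distance monotonicity**: Increasing distances does not decrease $g_k$.

5. **Nontriviality**: $g_k$ is not identically zero.

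Axiom 1 is the usual way of combining the two criteria. A positive factor depending on $k$, as in the max-sum objective of [10], has no effect on optimal sets. Axiom 2 strengthens the independence of irrelevant attributes of [10].

*Remark 1.* In [10], scale invariance says that scaling $w$ and $d$ together preserves optimal sets. Given Axioms 1 and 2, this is Axiom 3 up to an additive constant. To see this, give $k-1$ documents very large relevance and let two others compete for the last place. Comparing the points of indifference shows that $g_k(\alpha d)-\alpha g_k(d)$ is unchanged when one document is replaced, so it is a constant $c(\alpha)$. Then $c(\alpha\beta)=\alpha c(\beta)+c(\alpha)=\beta c(\alpha)+c(\beta)$. Hence $c(\alpha)=(1-\alpha)c_0$, and $g_k-c_0$ satisfies Axiom 3.

The following properties are the ones among which a designer chooses.

6. **$(k,m)$-stability**, for $2\le k<m$: Whenever the optimal $k$-set and the optimal $m$-set are both unique, the first is contained in the second. An objective is *stable with page size $p$* if it is $(k,m)$-stable whenever $k$ and $m$ are multiples of $p$. The stability axiom of [10] corresponds to $p=1$.

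7. **Consistency at size $k$**: A unique optimal $k$-set remains optimal if relevances and distances within it are increased and all others are decreased, each by a nonnegative amount.

8. **Sensitivity at size $k$**: For every $k$-set $S$ and $x\in S$, some decrease of the distances at $x$ strictly lowers $g_k(S)$. This is a form of the strength of similarity axiom of [10].

### 2.2 Characterization results

For $j\le |S|/2$, let $\nu_j(S)$ be the largest total distance of $j$ disjoint pairs in $S$. For $|S|$ even, write $\nu(S)=\nu_{|S|/2}(S)$.

**Theorem 1.** *Let $f$ be admissible and let $2\le k<m$. If $f$ is $(k,m)$-stable, then $m-k$ is even and*
$$g_k=\lambda\nu_j\qquad\text{for some }\lambda>0\text{ and some integer }1\le j\le k/2.$$
*Conversely, if $m-k$ is even, $g_k=\lambda\nu_j$ and $g_m=\lambda\nu_{j+(m-k)/2}$, then $f$ is $(k,m)$-stable.*

Theorem 1 determines the score at the smaller size, whatever admissible score is used at the larger one. Since every page has a successor, stability between pages determines the score at every page boundary.

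**Theorem 2.** *An admissible objective is stable with page size $p$ if and only if $p$ is even and there are $\lambda>0$ and $1\le j\le p/2$ such that*
$$g_k=\lambda\nu_{j+(k-p)/2}\qquad\text{for every multiple }k\text{ of }p.$$
*If it is also sensitive at size $p$, then $g_k=\lambda\nu$ for all these $k$.*

**Theorem 3.** *An admissible objective is consistent at size $k\ge2$ if and only if $g_k(S)=\lambda\sum_{\{u,v\}\subseteq S}d(u,v)$ for some $\lambda>0$. No admissible objective is $(k,m)$-stable and consistent at both $k$ and $m$.*

The sufficiency statements are proved in Section 3. The remaining proofs are in the appendix.

## 3. OBJECTIVES AND ALGORITHMS

### 3.1 Matching diversification

The converse parts of Theorems 1 and 2 follow by iterating the next claim, which is the classical augmenting path argument.

**Claim 1.** *Let $g_k=\lambda\nu_j$, $g_{k+2}=\lambda\nu_{j+1}$ and $|U|\ge k+2$. Every optimal $k$-set is contained in an optimal $(k+2)$-set.*

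*Proof.* Give each pair of documents the weight
$$d'(u,v)=w(u)+w(v)+\lambda d(u,v).$$
Add $r=k-2j$ dummy vertices, each joined to every document $u$ by an edge of weight $w(u)$. The optimal $k$-sets are the sets of documents covered by the heaviest matchings among those that have $j+r$ edges and cover all dummies. The same holds for $(k+2)$-sets with $j+r+1$ edges.

Let $M$ and $N$ be such heaviest matchings for the two sizes. Some component $P$ of $M\triangle N$ is a path with one more edge from $N$ than from $M$. Its ends are not covered by $M$, so they are documents. Thus $N\triangle P$ is feasible for size $k$, and $M\triangle P$ is feasible for size $k+2$. Their total weight equals that of $M$ and $N$, so both are optimal. Finally, $M\triangle P$ covers every vertex that $M$ covers. □

For the perfect matching objective, where $r=0$, the proof gives Algorithm 1.

> **Input**: Universe $U$, relevances $w$, distances $d$, parameter $\lambda$
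> **Output**: A ranking in which every even prefix maximizes $\sum_{u\in S}w(u)+\lambda\nu(S)$
>
> Set $M=\emptyset$.
> **while** $M$ leaves at least two documents uncovered **do**
> &emsp;Find an augmenting path $P$ of maximum gain for the weights $d'$.
> &emsp;Append the two ends of $P$ to the ranking, and set $M=M\triangle P$.
> **end**
> Append the remaining document, if there is one.
>
> **Algorithm 1: Matching diversification**

This is one run of the weighted matching algorithm, which takes $O(|U|^3)$ time [14]. It may re-pair documents that are already ranked, but it never withdraws one.

*Remark 2.* If $d$ is a metric, then so is $d'$. In a metric, the vertices of a heaviest matching with $k/2$ edges give at least half the maximum sum of pairwise distances of a $k$-set [11]. So every even prefix from Algorithm 1 is also a 2-approximation for the max-sum objective $(k-1)\sum_{u\in S}w(u)+\lambda\sum_{\{u,v\}\subseteq S}d(u,v)$.

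### 3.2 Max-sum diversification

The max-sum objective is consistent, as noted in [10]. Its value is a positive combination of the relevances and distances within the set, so the changes allowed in Axiom 7 cannot decrease $f(S)-f(T)$ for any competitor $T$ of $S$.

For $k\ge3$, its score is not of the form $\lambda\nu_j$. Starting from an equilateral set, lengthen two pairs that share a document. The sum of distances counts both increases, while a matching counts only one. By Theorem 1, no admissible score at any larger size has optimal sets that always contain the max-sum optimum.

### 3.3 Other objective functions

The same conclusion holds, for $k\ge4$, for the minimum distance, the sum of nearest-neighbor distances, and the weights of the lightest spanning tree, star, tour and perfect matching. None of these changes when one pair of an equilateral set is lengthened, whereas $\nu_j$ does.

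The mono-objective formulation of [10] is stable with page size one. It uses distances to unselected documents, which shows that locality cannot be dropped. Scale invariance cannot be dropped either, because Claim 1 still holds if $d$ is replaced by $\varphi(d)$ for any increasing $\varphi$. The max-min objective of [10] uses the minimum relevance and lies outside our class.

## 4. THE DISTANCE FUNCTION

Many applications produce only metric distances. Requiring stability on metrics alone is a weaker hypothesis, so it needs a separate theorem. Call a score *shift invariant* if there is a constant $c$ such that adding $t>0$ to every distance adds $ct$ to the score. All the scores in Section 3.3 that are built from distances within the set by sums and minima have this property, as do max-sum and $\nu_j$.

**Theorem 4.** *Let $f$ be defined and admissible on metric instances.*

*(a) If $f$ is $(k,m)$-stable on Euclidean instances of arbitrary dimension, then $m-k$ is even. Moreover, there are $\lambda,\eta>0$ and $1\le j\le k/2$ such that $g_k=\lambda\nu_j$ on every set whose distances are within a factor $1+\eta$ of one another.*

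*(b) If, in addition, $g_k$ is shift invariant, then $g_k=\lambda\nu_j$ on all metrics.*

*(c) If $f$ is stable with page size two on metric instances, then there is $\lambda>0$ such that $g_k=\lambda\nu$ on all metrics for every even $k$.*

The tests in Sections 3.2 and 3.3 need only nearly equilateral sets. So the dispersion scores excluded there remain excluded for Euclidean data.

## 5. CONCLUSIONS

Among admissible objectives, the axioms of consistency and stability each determine the form of the diversity score. Consistency leads to the sum of distances. Stability fails at every odd spacing, and at every even spacing it leads to maximum matching, which is also exactly solvable.

Two questions remain. We have not shown that the formula in Theorem 4(a) extends to all metrics without the hypotheses of (b) or (c). We have also not classified stable objectives in which relevance enters non-additively.

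## 6. REFERENCES

[1] A. Altman and M. Tennenholtz. Ranking systems: the PageRank axioms. In *EC*, 2005.

[2] D. Ban, Y. Roh, J. Shun, and V. Lakshman. Geometric kernel diversity: an axiomatic diversity measure in Euclidean space. arXiv:2610.19570, 2026.

[3] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Math. Program.*, 191(2):953–979, 2022.

[4] A. Borodin, A. Jain, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. arXiv:1203.6397.

[5] B. Chandra and M. M. Halldórsson. Approximation algorithms for dispersion problems. *J. Algorithms*, 38(2):438–465, 2001.

[6] A. W. M. Dress and W. Terhalle. Well-layered maps: a class of greedily optimizable set functions. *Appl. Math. Lett.*, 8(5):77–80, 1995.

[7] A. W. M. Dress and W. Wenzel. A greedy-algorithm characterization of valuated Δ-matroids. *Appl. Math. Lett.*, 4:55–58, 1991.

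[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.

[9] F. Engelhardt and C. Büsing. Diversity of solutions in mathematical optimisation. arXiv:2612.05578, 2026.

[10] S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. In *WWW*, 2009.

[11] R. Hassin, S. Rubinstein, and A. Tamir. Approximation algorithms for maximum dispersion. *Oper. Res. Lett.*, 21(3):133–137, 1997.

[12] J. Kleinberg. An impossibility theorem for clustering. In *NIPS*, 2002.

[13] L. Kozma. The price of incrementality in k-center clustering. arXiv:2606.08713, 2026.

[14] E. L. Lawler. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, 1976.

[15] M. Mironov and L. Prokhorenkova. Measuring diversity: axioms and challenges. arXiv:2410.14556, 2024.

[16] K. Murota. M-convex functions on jump systems: a general framework for minsquare graph factor problem. *SIAM J. Discrete Math.*, 20(1):213–226, 2006.

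[17] F. Rincón. Isotropical linear spaces and valuated Delta-matroids. arXiv:1004.4950, 2010.

[18] H. Wang, S. Tu, and A. Gionis. Sequential diversification with provable guarantees. arXiv:2412.10944, 2024.

[19] R. B. Zadeh and S. Ben-David. A uniqueness theorem for clustering. In *UAI*, 2009.

## 7. APPENDIX

We first turn stability into a condition on ties and study that condition for small distances. We show that the difference between the two sizes can be reduced to two, which explains the parity. We then show that the ties force the blossom structure of an optimal matching. Scale invariance carries the result to all distances.

### 7.1 Stability Forces Ties

Let $g$ and $G$ be functions of $k$-sets and $m$-sets respectively, with $1\le k\le m$, and let $|W|=m+1$. A *core* is a subset $C\subset W$ of size $k-1$. The *term* of a point $y\in W\setminus C$ is
$$g(C+y)+G(W-y).$$
We say that $(g,G)$ *ties on $W$* if, for every core, the largest term is attained at least twice. Equivalently, every term is at most some other term.

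**Lemma 1.** *Fix the distances on a set $W$ of $m+1$ documents. If $f$ is $(k,m)$-stable for all relevances on $W$, then $(g_k,g_m)$ ties on $W$.*

*Proof.* Suppose that $y$ has the unique largest term for a core $C$. For $z\notin C$, put $w(z)=L-g_k(C+z)$, with $L$ large enough to make these values positive. Then add a small $\varepsilon>0$ to $w(y)$. Make the relevances in $C$ so large that all optimal sets of sizes $k$ and $m$ contain $C$.

The unique optimal $k$-set is $C+y$. For $z\notin C$, the value $f(W-z)$ is a constant plus the term of $z$, less $\varepsilon$ when $z=y$. So the unique optimal $m$-set is $W-y$, which contradicts stability. □

We now allow zero distances. A *configuration* is a finite set with nonnegative symmetric distances. A point is *isolated* if all its distances are zero. We write $tK_s$ for $s$ points at mutual distance $t$, and $B\sqcup H$ for a disjoint union with zero cross distances.

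In Sections 7.1–7.4, a *score of size $k$* is a continuous, nondecreasing, relabeling-invariant function on the $k$-point configurations with distances in some interval $[0,\eta]$. It must vanish when all distances are zero. Scale invariance is not assumed. We evaluate a score on a smaller configuration by padding with isolated points.

"Near zero" means for all configurations with distances in some interval $[0,\eta']$, where $\eta'>0$. A score $g$ of size $k$ is *live* if $g(tK_k)>0$ for every $t>0$ in its domain. Otherwise it vanishes near zero.

Scores $g,G$ of sizes $k\le m$ are *compatible on $[0,\eta]$* if they tie on every $(m+1)$-point configuration with distances in that interval. Their *gap* is $m-k$. We write $\nu_j^\varphi$ and $\nu^\varphi$ for the matching values with edge weights $\varphi(d(u,v))$.

**Proposition 1.** *Let $g$ be a live score of size $k$ that is compatible near zero with a score of size $m>k$. Then $m-k$ is even, and $g=\nu_j^\varphi$ near zero for some $1\le j\le k/2$ and some continuous nondecreasing $\varphi$ with $\varphi(0)=0$.*

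The next three subsections prove this proposition.

### 7.2 Reducing the Gap to Two

In Lemmas 2 and 3, the scores $g,G$ have sizes $k,m$ and are compatible on $[0,\eta]$ with gap $p\ge1$.

**Lemma 2.** *On $[0,\eta]$ the following hold.*

*(a) $g(H)\le G(H)$ whenever $|H|\le k$. In particular, if $g$ is live, so is $G$.*

*(b) If $G(tK_m)>0$, then $G(tK_p)>0$. In particular, $p\ge2$ if $G$ is live.*

*Proof.* (a) Pad $H$ to $k$ points and use induction on the number of non-isolated points. If there are none, both sides are zero. Otherwise let $y\in H$ be non-isolated. Add $p+1$ isolated points and take the core $H-y$. The term of $y$ is $g(H)+G(H-y)$, and every other term is $g(H-y)+G(H)$. Hence
$$g(H)-G(H)\le g(H-y)-G(H-y)\le0.$$

(b) Let $s$ be least with $G(tK_s)>0$, and suppose that $s>p$. Pad $tK_s$ to $m+1$ points. Let $y$ be an isolated point, let $D$ be a set of $p+1$ clique points, and let the remaining points form the core. The term of $y$ is at least $G(tK_s)>0$. The term of each point of $D$ is $g(tK_{s-p})+G(tK_{s-1})$, which is zero by (a) and the choice of $s$. So $y$ has the unique largest term, a contradiction. □

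For a score $F$ of size $n>|B|$, define a score of size $n-|B|$ by
$$F^B(H)=F(B\sqcup H)-F(B).$$
Call a nonempty configuration $B$ *rigid* for $G$ if $G(B-b)<G(B)$ for every $b\in B$.

**Lemma 3.** *Let $B$ have distances in $[0,\eta]$.*

*(a) If $|B|<k$, then $(g^B,G^B)$ is compatible on $[0,\eta]$.*

*(b) If $B$ is rigid for $G$ and $|B|\le p$, then $(g,G^B)$ is compatible near zero, with gap $p-|B|$.*

*(c) If $B$ is rigid for $G$ and $|B|=p$, there is $\eta'>0$ such that*
$$G(T)=G(B)+g(T\setminus B)$$
*for every $m$-point $T\supset B$ whose pairs not contained in $B$ have distance at most $\eta'$. In particular, $G^B=g$ near zero.*

*Proof.* For (a), put $B$ inside the core.

For (b) and (c), consider $W\supset B$ with $m+1$ points, in which the pairs not contained in $B$ have distance at most $\eta'$. Take any core disjoint from $B$. As $\eta'\to0$, the term of $b\in B$ tends uniformly to $G(B-b)$. The other terms, of which there are at least two, tend uniformly to $G(B)$. For small $\eta'$, the largest term is therefore attained at least twice outside $B$. Taking zero distances between $B$ and the other points gives (b).

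For (c), pick $y\in T\setminus B$. Let $W=T+z$ with $z$ isolated, and take the core $(T\setminus B)-y$. Only $y$ and $z$ lie outside both $B$ and the core, so their terms are equal. This says that $G(T)-g(T\setminus B)$ is unchanged when $y$ is replaced by an isolated point. After doing this for all points outside $B$, the difference is $G(B)$. □

**Lemma 4.** *Let $g$ be live and compatible near zero with some score of larger size. Then the smallest positive gap of such a score is two, and every such gap is even.*

*Proof.* Let $G$ attain the smallest positive gap $p$, on an interval $[0,\eta]$. It is live by Lemma 2(a). Let $s$ be least with $G(\eta K_s)>0$. Then $\eta K_s$ is rigid, and $2\le s\le p$ by Lemma 2(b). If $s<p$, Lemma 3(b) would give a smaller positive gap. Hence $s=p$.

Put $B=\eta K_p$. By monotonicity and Lemma 2(a),

$$g\text{ and }G\text{ vanish on configurations with fewer than }p\text{ non-isolated points.}\tag{1}$$

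Since $g$ is live, its size $k$ is at least $p$.

We claim that $g(tK_p)>0$ for all small $t>0$. If $k=p$, this holds because $g$ is live. If $k>p$, parts (a) and (c) of Lemma 3 show that $(g^B,g)$ is compatible near zero with gap $p$, and Lemma 2(b) gives the claim.

Suppose that $p\ge3$. Form $W$ from $B$, a copy $A$ of $tK_p$ sharing exactly one point $c$ with $B$, and $k-p+2$ isolated points. All distances not within $A$ or $B$ are zero. Then $|W|=k+p+1$. Choose $y\in A-c$, and let the core consist of $A-y$ and $k-p$ of the isolated points. For small $t$, Lemma 3(c) and (1) give the following terms.

- The term of $y$ is $g(A)+G(B)$.
- The term of each of the two remaining isolated points is $G(B)$.
- The term of $b\in B-c$ tends, as $t\to0$, to $g(\eta K_2)+G(B-b)$. This is zero because $p\ge3$.

Since $g(A)>0$ and $G(B)>0$, the point $y$ has the unique largest term for small $t$. This contradiction proves that $p=2$. The claim now reads $g(tK_2)>0$ for all small $t>0$.

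Finally, let $G'$ be any score compatible with $g$ near zero, with positive gap. By Lemma 2(a), $tK_2$ is rigid for $G'$ when $t$ is small. If the gap is at least three, Lemma 3(b) lowers it by two. An odd gap would thus lead to gap one, which is impossible. □

### 7.3 Ties Force Matchings

**Lemma 5.** *Let $F_n,F_{n+2},\dots,F_N$ be scores of the indicated sizes, with $n\ge1$. If consecutive ones are compatible on $[0,\eta]$, then so are $F_n$ and $F_N$.*

*Proof.* Write $F(X)=F_{|X|}(X)$. Fix $W$ with $N+1$ points, a core $C$ of size $n-1$, and $y\in W\setminus C$. Put $Z=(W\setminus C)-y$. For $Y\subseteq Z$, define $\alpha(Y)=F(C\cup Y)$ when $|Y|$ is odd, and $\beta(Y)=F((C\cup Y)+y)$ when $|Y|$ is even. We must show that
$$\alpha(Z)+\beta(\emptyset)\le\max_{z\in Z}\,[\beta(Z-z)+\alpha(\{z\})].\tag{2}$$

For odd $Y\subseteq Z$ and a triple $D\subseteq Y$, use compatibility on $(C\cup Y)+y$ with core $C\cup(Y\setminus D)$. It gives
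$$\alpha(Y)+\beta(Y\setminus D)\le\max_{u\in D}\,[\beta(Y-u)+\alpha((Y\setminus D)+u)].\tag{3}$$

Neither inequality is affected by adding one function $Y\mapsto\sum_{z\in Y}a_z$ to both $\alpha$ and $\beta$, or by adding a constant to $\beta$. So we may assume that $\beta(\emptyset)=0$ and $\alpha(\{z\})=0$ for all $z$.

Call an odd set $Y$ *bad* if $\alpha(Y)>\beta(Y-z)$ for every $z\in Y$. Singletons are not bad, and (2) says that $Z$ is not bad. Suppose that $Y$ is a smallest bad set. Let $Y'$ maximize $\alpha$ among the subsets of $Y$ of size $|Y|-2$. For any $z\in Y'$, apply (3) with $D=(Y\setminus Y')+z$ to obtain
$$\alpha(Y)+\beta(Y'-z)<\alpha(Y)+\alpha(Y').$$
Thus $Y'$ is bad, a contradiction. □

Call real edge weights on a complete graph *generic* if distinct perfect matchings of the same vertex subset always have different weights. In the next lemma, $\nu$ is the maximum perfect matching weight for the edge weights $c$, with $\nu(\emptyset)=0$.

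**Lemma 6.** *Let $|W|\ge5$ be odd, let $c$ be generic weights on $W$, and let $x:W\to\mathbf R$. Suppose that, for every odd $Z\subset W$ with $|Z|\le|W|-4$, the maximum*
$$\max_{y\in W\setminus Z}\,[\nu(Z+y)+x(y)]$$
*is attained at least twice. Then $x(y)-\nu(W-y)$ is independent of $y$.*

*Proof.* Replacing $c(u,v)$ by $c(u,v)+x(u)+x(v)$ preserves genericity and adds $\sum_{u\in Y}x(u)$ to $\nu(Y)$. We may therefore assume that $x=0$, and must show that $\nu(W-y)$ is constant.

Call an odd set $Z$ a *$\mu$-blossom* if, for every $z\in Z$, some perfect matching of $Z-z$ is heaviest among all matchings in $Z$ for the weights $c-\mu$. For such a set, $\nu(Z-z)$ is independent of $z$. A $\mu$-blossom is also a $\mu'$-blossom for $\mu'<\mu$, because no matching in $Z$ has more edges than these do. It suffices to show that $W$ is a $\mu$-blossom for some $\mu$.

We maintain a partition of $W$ into $\mu$-blossoms, where $\mu$ is the largest weight of an edge between different parts. Initially the parts are singletons. Form a multigraph whose nodes are the parts and whose edges are the edges of weight $\mu$ between them.

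For a part $Z$ and $y\notin Z$, the value $\nu(Z+y)$ is a constant plus $\max_{z\in Z}c(z,y)$. By the hypothesis, a part of size at most $|W|-4$ cannot have degree one in the multigraph. Any larger part has at least $|W|-2$ points, so there is at most one such part. The multigraph thus has an edge and at most one leaf. It therefore contains a cycle $Z_1,\dots,Z_\ell$, where $\ell=2$ is allowed.

Suppose that $\ell$ is even. Take alternate edges of the cycle, in either of the two possible ways. Each choice covers one point of every $Z_i$, and we complete it optimally inside each $Z_i$. This gives two distinct perfect matchings of $\bigcup_iZ_i$ with equal weight, contrary to genericity.

So $\ell$ is odd. Given $z\in Z_i$, take the alternate edges of the cycle that meet every part except $Z_i$. Complete them optimally inside each part, leaving $z$ uncovered. For the weights $c-\mu$, the chosen edges between parts have weight zero, no edge between parts has positive weight, and each part carries a heaviest matching. The result is a heaviest matching in $\bigcup_iZ_i$, so this union is a $\mu$-blossom.

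Merge these parts. If several parts remain, the new value of $\mu$ is no larger, so the invariant is preserved. Eventually $W$ is the only part. □

### 7.4 Proof of Proposition 1

Lemma 4 gives the parity statement. It also gives a score $F_{k+2}$ compatible near zero with $F_k:=g$.

**A chain of scores.** Suppose that $(F_n,F_{n+2})$ is compatible on $[0,\eta]$ and $F_n$ is live, so that $n\ge2$. If $n=2$, stop and put $r=0$. Otherwise, $B=\eta K_2$ is rigid for $F_{n+2}$ by Lemma 2. Put $F_{n-2}=F_n^B$. By parts (a) and (c) of Lemma 3, $(F_{n-2},F_n)$ is compatible near zero. Continue if $F_{n-2}$ is live. If it is not, stop and put $r=n-2$.

We obtain live scores $F_{r+2},F_{r+4},\dots,F_k$ and, when $r\ge1$, a score $F_r$ that vanishes near zero. Choose one interval $[0,\eta]$ on which all these relations hold. By Lemma 5, any two scores of this chain are compatible there. Write $k=r+2j$, where $j\ge1$.

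**Only $2j$ points contribute.** We claim that every $k$-point configuration $T$ satisfies
$$g(T)=\max_{H\subseteq T,\ |H|=2j}g(H).\tag{4}$$
This is trivial if $r=0$. Let $r\ge1$, and suppose that $T$ contains a set $D$ of $2j+1$ non-isolated points. Add an isolated point $y$, and apply compatibility of $(F_r,g)$ with the core $T\setminus D$. Since $F_r=0$, we get $g(T)\le g(T-z+y)$ for some $z\in D$. Repeat until at most $2j$ non-isolated points remain. Monotonicity then gives (4).

**The value on $2j$ points.** For $1\le i\le j$, let $E_i$ be the score of size $2i$ obtained from $F_{r+2i}$ by padding with $r$ isolated points. Any two of these scores are compatible, as we see by putting the padding in the core.

Let $\varphi(t)=E_1(tK_2)$. It is positive for $t>0$. For $r=0$, this is because $F_2$ is live. For $r\ge1$, it follows from Lemma 2(b) applied to $(F_r,F_{r+2})$. Decrease $\eta$, if necessary, so that $\varphi(t)<\varphi(\eta)$ for all $t<\eta$.

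We prove by induction that $E_i=\nu^\varphi$. The case $i=1$ is the definition of $\varphi$. For $i\ge2$, let $e=E_i-\nu^\varphi$. Call a configuration *independent* if its numbers $\varphi(d(u,v))$ are linearly independent over the rationals. Such weights are generic.

Let $W$ be independent with $2i+1$ points, and put $x(y)=E_i(W-y)$. The inductive hypothesis and compatibility with $E_1,\dots,E_{i-1}$ give the hypothesis of Lemma 6. Therefore $e(W-y)$ does not depend on $y$.

Since the range of $\varphi$ is an interval, any two independent configurations of size $2i$ can be changed into a common one by replacing points one at a time. At each step we choose the new $\varphi$-values to be independent of all earlier ones. Hence $e$ takes a single value $\kappa$ on independent configurations.

A configuration with distances in $(0,\eta)$ lies coordinatewise between two independent configurations whose $\varphi$-values are arbitrarily close to its own. Monotonicity of $E_i$ shows that $e=\kappa$ there too. By continuity, $e=\kappa$ on all of $[0,\eta]$, and the zero configuration gives $\kappa=0$.

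Thus $E_j=\nu^\varphi$, and (4) gives $g=\nu_j^\varphi$. □

### 7.5 The Characterization Results

**Proof of Theorem 1.** Axioms 3 and 4 give $2g_n(d)=g_n(2d)\ge g_n(d)$, so $g_n\ge0$. Extend $g_n$ to nonnegative distances by
$$g_n(d)=\inf_{\varepsilon>0}g_n(d+\varepsilon),$$
where $\varepsilon$ is added to every distance. This agrees with $g_n$ on positive distances and preserves Axioms 2–4.

The extension is continuous. Indeed, if $d_i\to d$ and $0<\varepsilon<1$, then eventually $(1-\varepsilon)d\le d_i\le d+\varepsilon$, and so
$$(1-\varepsilon)g_n(d)\le g_n(d_i)\le g_n(d+\varepsilon).$$

Thus $g_k$ and $g_m$ are scores in the sense of Section 7.1, and they are live by Axioms 3–5. They are compatible by Lemma 1 and continuity. Proposition 1 shows that $m-k$ is even and that $g_k=\nu_j^\varphi$ near zero.

For small $t$ we have $\varphi(t)=g_k(tK_2)=\lambda t$, where $\lambda=g_k(K_2)$ and $K_2=1K_2$. So $g_k=\lambda\nu_j$ near zero, and hence everywhere by scale invariance. Axiom 5 gives $\lambda>0$. The converse follows from Claim 1. □

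**Proof of Theorem 2.** Theorem 1, applied to the sizes $2p$ and $3p$, shows that $p$ is even. It also shows that $g_k=\lambda_k\nu_{j_k}$ for every multiple $k$ of $p$.

Fix such a $k$, and write $g_{k+p}=\lambda'\nu_J$. Removing a pair as in Lemma 3 has a simple effect on matching scores: $(\lambda'\nu_i)^{B}=\lambda'\nu_{i-1}$ near zero, when $B=tK_2$ with $t>0$ and $i\ge1$. Here $\nu_0=0$.

Apply Lemma 3(b) with such a pair $p/2-1$ times, and then apply Lemma 3(c). At each step the larger score is nonzero by Lemma 2(a), so the pair is rigid. We obtain $g_k=\lambda'\nu_{J-p/2}$ near zero. Evaluating on $tK_2$ and $tK_k$ gives $\lambda_k=\lambda'$ and $j_k=J-p/2$. This proves the formula. The converse follows from Claim 1.

If $j<p/2$, take a $p$-set with $j$ disjoint pairs at distance 2 and all other distances equal to 1. Decreasing the distances at a document outside these pairs does not change $\nu_j$. Sensitivity therefore forces $j=p/2$. □

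**Proof of Theorem 3.** Sufficiency was shown in Section 3.2. Suppose that $f$ is consistent at size $k$. Consider a universe $C+y+z$ with $|C|=k-1$ and very large relevances on $C$. Increase the distance of a pair $e\subseteq C$.

If $g_k(C+y)-g_k(C+z)$ changed, we could choose $w(y)-w(z)$ so that one of these sets is uniquely optimal before the change and the other is uniquely optimal after it. Since $e$ lies in both sets, this would violate consistency.

So the effect on $g_k$ of changing $d(e)$ does not depend on the distances at any document outside $e$. Every other pair has an endpoint outside $e$. Hence $g_k$ is a sum of functions of single distances, and by neutrality
$$g_k(S)=\sum_{\{u,v\}\subseteq S}\psi(d(u,v))$$
for one function $\psi$. Scale invariance on equilateral sets gives $\psi(t)=\lambda t$, and $\lambda>0$ by Axioms 4 and 5.

Now suppose that $g_k$ and $g_m$ are both of this form, with parameters $\lambda$ and $\lambda'$. Up to a summand common to all terms, the term of $y$ in Lemma 1 is
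$$\lambda\sum_{u\in C}d(y,u)-\lambda'\sum_{u\in W-y}d(y,u).$$
These linear forms in $d$ are pairwise distinct, because $|W\setminus C|\ge3$ and $\lambda'>0$. For some positive $d$ they all take different values. By Lemma 1, $f$ is not $(k,m)$-stable. □

### 7.6 Metric Distances

**Proof of Theorem 4.** Axioms 3 and 4 make each $g_n$ continuous on metrics, since $(1-\varepsilon)d\le d'\le(1+\varepsilon)d$ whenever $d'$ is close enough to $d$. With Axiom 5, they also give $g_n(K_n)>0$, where $K_n=1K_n$.

(a) For small $\eta>0$, every distance function on $m+1$ points with values in $[1,1+\eta]$ is Euclidean. This is because the Gram matrix of a regular simplex, based at one vertex, is positive definite. For $n\in\{k,m\}$ and distances $d$ in $[0,\eta]$, define
$$\tilde g_n(d)=g_n(1+d)-g_n(K_n).$$
These are scores, and they are compatible by Lemma 1. They are live because $\tilde g_n(tK_n)=t\,g_n(K_n)$.

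By Proposition 1, $m-k$ is even and $\tilde g_k=\nu_j^\varphi$ near zero. Evaluating on $tK_k$ gives $\varphi(t)=\lambda t$ with $\lambda=g_k(K_k)/j$. Hence $g_k(1+d)=\lambda\nu_j(1+d)$ for small $d\ge0$. Scale invariance completes (a).

(b) On equilateral sets, the constant in the definition of shift invariance is seen to be $g_k(K_k)=\lambda j$. For any metric $d$ and large $t$, part (a) applies to $d+t$. Therefore
$$g_k(d)=g_k(d+t)-\lambda jt=\lambda\nu_j(d+t)-\lambda jt=\lambda\nu_j(d).$$

(c) Scale invariance gives $g_2=\lambda d$ with $\lambda>0$. Let $k\ge4$ be even, and assume the result for smaller even sizes. Take a metric space $W$ with $k+1$ points and generic distances, and put $x(y)=g_k(W-y)$. Lemma 1, applied to each pair of sizes $(k',k)$ with even $k'<k$, gives the hypothesis of Lemma 6 for the weights $\lambda d$. So $g_k(W-y)-\lambda\nu(W-y)$ is independent of $y$.

Generic metrics are dense, since we can add a small constant to all distances and then perturb them. The conclusion therefore holds for every metric space $W$ with $k+1$ points. Any two $k$-point metric spaces can be placed disjointly in a common metric space and connected by replacing points one at a time. Thus $g_k-\lambda\nu$ is constant, and scale invariance makes it zero. □
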